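\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cM}{\mathcal M}
\newcommand{\cV}{\mathcal V}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{\bf A Dichotomy for Residual-Based Validation of Mesh-Free Solvers for Fully Nonlinear Elliptic PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mesh-free partial differential equation (PDE) solvers are trained and validated through mean-square interior and boundary residuals. Their error analysis assumes that small residuals force a small error. We determine exactly when this is true for uniformly elliptic Hamilton--Jacobi--Bellman--Isaacs equations with Lipschitz coefficients on smooth domains, in every dimension $d\ge2$. Among candidates with bounded residuals, the mean-square loss controls the error if and only if the equation is semilinear at every boundary point. For every other equation in the class, and every boundary sampling distribution, there are uniformly bounded exact solutions that converge to a wrong solution, although they satisfy the boundary condition outside sets of polynomially small measure. For Bellman equations this already happens with Gaussian or sine expansions of polynomial size. The main step is a rigidity theorem: a uniformly elliptic equation that averages periodic boundary data in a half-space is linear. As a consequence, no genuinely nonlinear homogeneous equation in the class admits a boundary estimate of Alexandrov--Bakelman--Pucci type. Finally, we give a modified validation objective that restores error control for the whole class.
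\end{abstract}

\section{Introduction}

Kansa methods, random feature methods, and physics-informed neural networks judge a trial function by its residuals at sampled points. One attraction is that the same loss can be written down for any differential operator, including the fully nonlinear operators of stochastic control and games. When no reference solution is available, the residual at held-out points is also the usual evidence that a computation has succeeded. It is therefore important to know for which equations this evidence is valid.

\subsection{Problem Setting}

Let $\Omega\subset\R^d$, $d\ge2$, be a bounded domain with smooth boundary, and put $\delta(z):=\operatorname{dist}(z,\partial\Omega)$. Given $g\in C^\infty(\overline\Omega)$, let $u$ be the viscosity solution of $\cL[u]=0$ in $\Omega$ with $u=g$ on $\partial\Omega$, where
\begin{equation}\label{eq:op}
\cL[v]:=\inf_\alpha\sup_\beta\bigl\{A^{\alpha\beta}:D^2v+\mu^{\alpha\beta}\cdot Dv-c^{\alpha\beta}v-f^{\alpha\beta}\bigr\}.
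\end{equation}
We call $\cL$ a \emph{Bellman operator} if $\alpha$ takes only one value. The following assumption holds throughout.

\begin{assumption}[Coefficients]
The coefficients in \eqref{eq:op} are bounded and Lipschitz on $\overline\Omega$, uniformly in $\alpha,\beta$. Moreover, $c^{\alpha\beta}\ge0$, and $A^{\alpha\beta}$ is symmetric with $\lambda I\le A^{\alpha\beta}\le\Lambda I$, where $\lambda>0$.
\end{assumption}

The principal part of $\cL$ at $z$ is the function $H_z(X):=\inf_\alpha\sup_\beta A^{\alpha\beta}(z):X$ on the space $\mathbb S^d$ of symmetric matrices. We say that $\cL$ is \emph{semilinear at $z$} if $\{X:H_z(X)=0\}$ is a hyperplane. For a Bellman operator, $\{H_z\le0\}$ is the intersection of the half-spaces $\{A^\beta(z):X\le0\}$. Semilinearity at $z$ then means that all the matrices $A^\beta(z)$ are proportional.

A \emph{candidate} is a function $v\in C(\overline\Omega)$ that satisfies $\cL[v]=r_I$ in the viscosity sense for some $r_I\in C(\overline\Omega)$. This includes all $C^2(\overline\Omega)$ trial functions and all exact solutions with continuous boundary values. With $r_B:=(v-g)|_{\partial\Omega}$, the population loss is
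\begin{equation}\label{eq:loss}
\cJ(v):=\|r_I\|_{L^2(\Omega)}^2+\|r_B\|_{L^2(\partial\Omega)}^2 .
\end{equation}
Let $\cV_B$ be the set of candidates with $|r_I|,|r_B|\le B$. Bounds of this kind are what allow $\cJ$ to be estimated by sampling. We call the loss \emph{consistent} if, for every $B$, each sequence $v_k\in\cV_B$ with $\cJ(v_k)\to0$ converges to $u$ in $L^2(\Omega)$.

\subsection{Related Work and Motivations}

Song, Zeng, Zhang, and Zhang \cite{SZZZ} select the parameters of a mesh-free solver by minimizing a sampled version of \eqref{eq:loss}. Their error bounds assume that this loss controls the solution error \cite[Assumption~4.1]{SZZZ}. They verify the assumption for $-\Delta u+u^3=f$ and ask to which classes of PDEs it extends. Stability hypotheses of the same kind underlie other analyses of residual minimization \cite{MM,SZK}.

Several limitations of the loss are known. An $L^2$ interior residual can be too weak for Hamilton--Jacobi--Bellman equations in high dimensions \cite{WLHW}. For first-order equations, minimizing sequences can miss the entropy or viscosity solution \cite{ETO}. An $L^2$ boundary penalty does not control strong norms of the error, which has motivated exact imposition of the boundary condition \cite{TFZZ} and trace-norm penalties \cite{CKK}. For linear equations with regular coefficients, however, this last defect only weakens the norm of convergence. The limit is still correct.

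For fully nonlinear equations, the Alexandrov--Bakelman--Pucci (ABP) estimate handles the interior residual but requires the \emph{maximum} of the boundary residual. Feldman and Kim \cite[Section~1.2]{FK} point out that no ``boundary ABP'' estimate, bounding interior values by a measure-theoretic norm of the boundary data, is known in the nonlinear case. Boundary sets of sufficiently small Hausdorff dimension are negligible \cite{Fel}. On the other hand, linear operators with rough coefficients can have singular elliptic measure \cite{CFK,MMS}. The nondivergence-form examples rule out such an estimate for operators that dominate them, such as suitable Pucci operators. They do not decide the question for a prescribed, possibly nonconvex, operator.

The closest precedent is Wolff's construction for the $p$-Laplacian in a half-plane \cite{Wolff}, extended in \cite{Lewis,LMW}. Wolff found a periodic solution whose limit at infinity differs from its boundary mean, and he amplified this defect with a gap series. We take this two-step strategy from him. His first step is specific to the $p$-Laplacian. The main difficulty here is to produce the defect for \emph{every} nonlinear operator, without convexity, differentiability, or explicit solutions.

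\subsection{Our Approach and Contributions}

We show that if there is no such defect, then certain two-dimensional slices of $\{H_z=0\}$ solve the maximal surface equation in the viscosity sense. A Bernstein-type argument makes these slices flat. When there is a defect, an exponential of a gap series with random phases turns it into an explicit subsolution. The results are as follows.

\begin{enumerate}
\item \textbf{Dichotomy} (Theorem~\ref{thm:main}). The loss is consistent if and only if $\cL$ is semilinear at every point of $\partial\Omega$. In that case $\|v-u\|_{L^2}\le C\cJ(v)^{1/(d+2)}$ on $\cV_B$, however nonlinear $\cL$ is in the interior.

\item \textbf{Rigidity} (Theorem~\ref{thm:rigid}). Suppose that all bounded periodic solutions of a homogeneous uniformly elliptic equation $H(D^2w)=0$ in one half-space tend to their boundary means. Then $\{H=0\}$ is a hyperplane.

\item \textbf{Quantitative failure} (Theorem~\ref{thm:fail} and Corollary~\ref{cor:features}). If semilinearity fails at one boundary point, then altering the boundary data at frequency $K$ on a set of measure $O(K^{-\gamma})$ changes the solution by a fixed amount. This holds for every sampling measure. For Bellman operators, $M$-term Gaussian or sine expansions can have loss $O(M^{-\gamma'})$ and converge to a wrong solution.

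\item \textbf{A corrected objective} (Theorem~\ref{thm:repair}). A barrier residual sampled at interior points restores validation-based error control for every operator \eqref{eq:op}.
\end{enumerate}

\subsection{Organization}

Section~\ref{sec:rigid} proves the rigidity theorem, and Section~\ref{sec:fail} constructs the wrong solutions. Section~\ref{sec:stab} proves the stability estimates and completes the dichotomy. Section~\ref{sec:app} applies the results to mesh-free solvers. Section~\ref{sec:concl} discusses their scope.

\section{Rigidity of Boundary Averaging in a Half-Space}\label{sec:rigid}

In this section, we first collect the standard tools used in the paper. We then realize any matrix in $\{H=0\}$ as the boundary Hessian of a periodic solution. A local modification of this solution detects the curvature of $\{H=0\}$ and leads to Theorem~\ref{thm:rigid}.

\subsection{Notation and Viscosity Tools}

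Let $\cM^\pm$ be the Pucci operators with constants $\lambda,\Lambda$, and let $C_0$ bound $|\mu^{\alpha\beta}|$, $c^{\alpha\beta}$, and $|f^{\alpha\beta}|$. Subsolutions satisfy ``operator $\ge$ right-hand side''. Positive constants $c,C$ may change from line to line. Both $H_z$ and its dual $H_z^*(X):=-H_z(-X)$ are positively homogeneous of degree one and satisfy
\begin{equation}\label{eq:struct}
\cM^-(X')\le H_z(X+X')-H_z(X)\le\cM^+(X'),\qquad |H_z(X)-H_{z'}(X)|\le C|z-z'||X|.
\end{equation}
We use the following known facts.
\begin{itemize}
\item[(V1)] The comparison principle holds for $\cL$ on open subsets of $\Omega$. For $h\in C(\partial\Omega)$, there is a unique solution $u_h\in C(\overline\Omega)$ of $\cL[u_h]=0$ with boundary values $h$. Bounded families of solutions are locally equicontinuous, and their locally uniform limits are solutions. The maximum of two subsolutions is a subsolution \cite{CC,CIL,IL}.

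\item[(V2)] For a candidate $v$, each of $e=(v-u)_+$ and $e=(u-v)_+$ satisfies $\cM^+(D^2e)+C_0|De|\ge-|r_I|$ in the viscosity sense. (This follows by comparing $v$ with $u$ plus a test function on a small ball.) The ABP estimate \cite{CCKS} and the local maximum principle \cite{KS} then give, for open $D\subset\Omega$ and $B_\rho(z)\subset\Omega$,
\[
\sup_De\le\sup_{\partial D}e+C\|r_I\|_{L^d(D)},\qquad
e(z)\le C\rho^{-d/2}\|e\|_{L^2(B_\rho(z))}+C\rho^2\|r_I\|_\infty .
\]
In particular, $\cV_B$ is bounded in $C(\overline\Omega)$.

\item[(V3)] A locally semiconvex function is a viscosity subsolution if and only if it satisfies the inequality almost everywhere. This follows from the Alexandrov and Jensen lemmas \cite[Appendix]{CIL}.

\item[(V4)] Let $H$ be uniformly elliptic with $H(0)=0$, and let $H(D^2w)=0$ near a flat boundary on which $w$ is smooth. At each boundary point $z_0$, there is a quadratic polynomial $T_{z_0}$ with $H(D^2T_{z_0})=0$ and $|w-T_{z_0}|\le C|z-z_0|^{2+\vartheta}$. Here $\vartheta>0$, the constant is locally uniform, and $T_{z_0}$ depends H\"older continuously on $z_0$. Convexity of $H$ is not required \cite[Theorems~1.1 and~1.2]{SS}.
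\end{itemize}

The exterior sphere construction gives, for each $z_1\in\partial\Omega$, a smooth function $\varphi_{z_1}$ that is positive on $\overline\Omega\setminus\{z_1\}$ and satisfies
\begin{equation}\label{eq:barrier}
\cM^+(D^2\varphi_{z_1})+C_0|D\varphi_{z_1}|\le-1,\qquad c\,\delta(z)\le\varphi_{z_1}(z)\le C|z-z_1|,
\end{equation}
uniformly in $z_1$. Comparison with $g\pm\|\cL[g]\|_\infty\varphi_{z_1}$ yields
\begin{equation}\label{eq:kappa0}
|u-g|\le\kappa_0\delta,\qquad\kappa_0:=C\|\cL[g]\|_\infty .
\end{equation}

\subsection{Periodic Solutions with a Prescribed Boundary Hessian}

For the rest of this section, $H:\mathbb S^d\to\R$ is positively homogeneous and uniformly elliptic. Write $z=(x,y)\in\R^n\times[0,\infty)$ with $n=d-1$. ``Periodic'' means $\mathbb Z^n$-periodic in $x$, and $\langle w\rangle$ is the mean of $w(\cdot,0)$.

\begin{definition}
The operator $H$ \emph{leaks upward} if there is a bounded continuous periodic function $w$ on $\{y\ge0\}$ that satisfies $H(D^2w)\ge0$ in $\{y>0\}$ and converges uniformly, as $y\to\infty$, to a constant $w_\infty>\langle w\rangle$. It \emph{leaks downward} if $H^*$ leaks upward.
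\end{definition}

For each smooth periodic $\phi$, there is a periodic solution of $H(D^2w)=0$ with $w(\cdot,0)=\phi$ and $\|w\|_\infty\le\|\phi\|_\infty$. It converges uniformly to a constant $w_\infty$ as $y\to\infty$; see \cite{BM} and \cite[Section~3]{FK}. We call it a \emph{layer solution}. If $H$ leaks in neither direction, then $w_\infty=\langle w\rangle$ for every layer solution.

\begin{proposition}\label{prop:hess}
If $H(X)=0$, then there are a layer solution $w$ and a boundary point $z_0$ such that $D^2T_{z_0}=X$.
\end{proposition}

\begin{proof}
Put $Q(z)=\frac12z\cdot Xz$. For $0<\epsilon<1/100$, choose smooth periodic data $\phi$, bounded independently of $\epsilon$, with the following properties on $\{|x|\le2/5\}$. The difference $\phi-Q(\cdot,0)$ lies in $[0,1]$, vanishes for $|x|\le1/5$, and equals $1$ for $|x|\ge1/5+\epsilon$. Let $w$ be the layer solution and set $e=w-Q$. Then $\cM^-(D^2e)\le0\le\cM^+(D^2e)$. Exterior sphere barriers give $C_1$, independent of $\epsilon$, such that
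\[
e(x,y)\ge-C_1y,\qquad e(0,y)\le C_1y\qquad(|x|\le3/10,\ 0\le y\le1).
\]

Let $|\bar x|=1/5$. Rescale $e+C_1y$ by the map $z\mapsto(\bar x,0)+\epsilon z$. The result is a nonnegative supersolution of $\cM^-=0$ in the half-ball $B_4^+$, and it equals $1$ on the flat unit ball centered at $2\bar x/|\bar x|$. It therefore dominates the solution of $\cM^-=0$ in $B_4^+$ whose boundary datum is a fixed bump of height one on that flat ball. The strong maximum principle, Hopf's lemma, and rotation invariance give
\[
e_y(\bar x,0)\ge c/\epsilon-C_1,
\]
with $c$ independent of $\epsilon$ and $\bar x$. Since $e_y(0,0)\le C_1$, for small $\epsilon$ the continuous function $e_y(\cdot,0)$ attains its minimum over $\{|x|\le1/5\}$ at an interior point $x_0$.

Let $z_0=(x_0,0)$ and $X'=D^2T_{z_0}-X$. The tangential block of $X'$ vanishes, because $e(\cdot,0)=0$ near $x_0$. Evaluating the expansions (V4) centered at $z_0$ and at $z_0+(s,0)$ at the point $z_0+(s,|s|)$ gives
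\[
e_y(x_0+s,0)-e_y(x_0,0)=\sum_{i<d}X'_{id}s_i+o(|s|).
\]
Minimality forces $X'_{id}=0$ for $i<d$. Finally, $H(X+X')=0=H(X)$, so ellipticity gives $X'_{dd}=0$.
\end{proof}

\subsection{Boundary Modification and the Maximal Surface Equation}

Put $E=e_d\otimes e_d$. We call $H$ \emph{normalized} if $H(X+tE)=H(X)+t$. For $X\in\mathbb S^d$ and a unit vector $\xi\perp e_d$, define the slice
\begin{equation}\label{eq:slice}
\Gamma(s,t):=H\bigl(X+s\,\xi\otimes\xi+t(\xi\otimes e_d+e_d\otimes\xi)\bigr),\qquad(s,t)\in\R^2 .
\end{equation}
Define also
\[
\mathcal N[\phi]:=\phi_{ss}-\phi_t\phi_{st}+\phi_s\phi_{tt}.
\]
The equation $\mathcal N[\Gamma]=0$ says that the corresponding slice of $\{H=0\}$ has zero mean curvature in $\mathbb S^2$, with the Lorentzian metric given by the determinant.

\begin{proposition}\label{prop:surgery}
Suppose that $H$ is normalized and leaks in neither direction. Let a quadratic polynomial $\phi$ touch $\Gamma$ locally from below (respectively, above) at some point, and write $D\phi=(p,2q)$ there. Then
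\begin{equation}\label{eq:pq}
\lambda I\le\begin{pmatrix}p&q\\q&1\end{pmatrix}\le\Lambda I,
\end{equation}
and $\mathcal N[\phi]\le0$ (respectively, $\mathcal N[\phi]\ge0$) at that point.
\end{proposition}

\begin{proof}
Replacing $(H,X,\phi)$ by $(H^*,-X,-\phi(-\,\cdot))$ exchanges the two cases, so let $\phi$ touch from below. After changing $X$, we may assume that the point is the origin and that $H(X)=0$. Thus $\phi=ps+2qt+\mathcal Q(s,t)$ with a quadratic form $\mathcal Q$. Applying ellipticity to $H(X\pm\tau\varsigma\otimes\varsigma)$ for $\varsigma\in\operatorname{span}(\xi,e_d)$, and letting $\tau\downarrow0$, gives \eqref{eq:pq}. Suppose, for a contradiction, that $\sigma:=\mathcal N[\phi](0)/4>0$.

\emph{Step 1: a decaying wave with negative mean.}
Write $x_1=x\cdot\xi$ and $L=p\partial_{11}+2q\partial_{1y}+\partial_{yy}$. If $W=W(x_1,y)$ has small second derivatives, then
\begin{equation}\label{eq:lower}
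H(X+D^2W)=W_{yy}+\Gamma(W_{11},W_{1y})\ge LW+\mathcal Q(W_{11},W_{1y}).
\end{equation}
Let $a=\sqrt{p-q^2}>0$ and $\zeta=\exp(i(x_1-qy)-ay)$. Direct differentiation gives
\[
L\zeta=0,\qquad L(y\zeta^2)=-4a\zeta^2,\qquad L|\zeta|^2=4a^2|\zeta|^2 .
\]
Also $\zeta_{11}=-\zeta$ and $\zeta_{1y}=(q-ia)\zeta$. For $(s,t)=(\re\zeta_{11},\re\zeta_{1y})$, the $x_1$-averages of $s^2$, $st$, and $t^2$ are therefore $\frac12|\zeta|^2$, $-\frac q2|\zeta|^2$, and $\frac p2|\zeta|^2$. Hence
\[
\mathcal Q(\re\zeta_{11},\re\zeta_{1y})=\sigma|\zeta|^2+\re(\sigma'\zeta^2)
\]
for some $\sigma'\in\mathbb C$. Define
\[
W_\tau:=\tau\re\zeta+\tau^2\Bigl(\frac{y}{4a}\re(\sigma'\zeta^2)-\frac{\sigma}{8a^2}|\zeta|^2\Bigr).
\]
The bracket and its first two derivatives are $O(e^{-ay})$. By \eqref{eq:lower}, there is $\tau_0>0$ such that
\begin{equation}\label{eq:wave}
H(X+D^2W_\tau)\ge\Bigl(\frac\sigma2\tau^2-C\tau^3\Bigr)e^{-2ay}\ge0\qquad(0\le\tau\le\tau_0).
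\end{equation}

\emph{Step 2: localization.}
Fix a nonzero $\chi\in C_c^\infty(\{|x|<1/2\})$ with $0\le\chi\le1$. Put $k_0=n\Lambda/\lambda$ and
\[
\Psi(x,y)=1-|x|^2+k_0y(y-1)-2y,
\]
so that $\cM^-(D^2\Psi)=0$. Consider the cylinders
\[
\mathcal C_0=\{|x|\le\tfrac12,\ 0\le y\le(4k_0+8)^{-1}\},\qquad \mathcal C_1=\{|x|\le2,\ 0\le y\le1\}.
\]
We have $\Psi\ge1/2$ on $\mathcal C_0$, and $\Psi\le-1$ on the side and top of $\mathcal C_1$. For $R\ge1$ and $\eta>0$, set
\[
Z(z):=W_{\tau_0\chi(x/R)}(z)+C_2R^{-1}e^{-ay}+\eta\Psi(z/R).
\]
The Hessian of the first term differs by $O(R^{-1}e^{-ay})$ from that of $W_\tau$ with $\tau$ frozen. By \eqref{eq:wave}, a sufficiently large $C_2$, independent of $R$ and $\eta$, gives $H(X+D^2Z)\ge0$.

By the Riemann--Lebesgue lemma, as $R\to\infty$,
\begin{align*}
\mathcal I&:=\int_{|x|\le R/2}Z(x,0)\,dx+\int_{R/2<|x|\le2R}Z(x,0)_+\,dx\\
&\phantom{:}\le R^n\Bigl(-\frac{\sigma\tau_0^2}{8a^2}\int\chi^2+C\eta+o(1)\Bigr).
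\end{align*}
On the sides and tops of $R\mathcal C_0$ and $R\mathcal C_1$, we have $Z=\eta\Psi(z/R)+o(1)$. Fix $\eta$ small and then $R$ large. Then $\mathcal I<0$, $Z>0$ on the side and top of $R\mathcal C_0$, and $Z<0$ on the side and top of $R\mathcal C_1$.

\emph{Step 3: insertion into a layer solution.}
Take $w$ from Proposition~\ref{prop:hess}, translated so that $z_0=0$. The function $Z_r:=T_0+r^2Z(\cdot/r)$ satisfies $H(D^2Z_r)\ge0$. On $rR\mathcal C_1$,
\[
Z_r-w=r^2\bigl(Z(\cdot/r)+o(1)\bigr)\qquad\text{as }r\downarrow0 .
\]
On one period cell, define
\[
\widetilde w=\begin{cases}Z_r&\text{in }rR\mathcal C_0,\\ \max(Z_r,w)&\text{in }rR(\mathcal C_1\setminus\mathcal C_0),\\ w&\text{elsewhere},\end{cases}
\]
and extend it periodically. For small $r$, the maximum equals $Z_r$ near the inner interface and $w$ near the outer one. Thus $\widetilde w$ is a continuous subsolution. It has the same limit $w_\infty=\langle w\rangle$ as $w$, but
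\[
\langle\widetilde w\rangle-\langle w\rangle=r^{n+2}(\mathcal I+o(1))<0 .
\]
Hence $H$ leaks upward, a contradiction.
\end{proof}

The next proof uses the uniformly elliptic case of Calabi's theorem that entire maximal surfaces are planes \cite{Calabi}. We include the short argument needed for viscosity solutions.

\begin{theorem}\label{thm:rigid}
Let $H$ be positively homogeneous and uniformly elliptic, and suppose that $\{H=0\}$ is not a hyperplane. Then $H$ leaks upward or downward, and some layer solution has $w_\infty\ne\langle w\rangle$. If $H$ is convex, it leaks upward. If $H$ is odd, it leaks in both directions.
\end{theorem}

\begin{proof}
Suppose that $H$ leaks in neither direction. Replace $H(X)$ by the unique $t$ with $H(X-tE)=0$. The new operator is normalized and homogeneous, and it is uniformly elliptic with constants $\lambda/\Lambda$ and $\Lambda/\lambda$. It has the same sign as $H$, so it has the same zero set, subsolutions, and supersolutions. We may thus assume that $H$ is normalized.

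Fix a slice $\Gamma$. Let $\pi$ be the nearest-point projection onto the compact convex set of vectors $(p,2q)$ satisfying \eqref{eq:pq}. Define
\[
\mathsf a(\varsigma)=\begin{pmatrix}1&-q\\-q&p\end{pmatrix},\qquad(p,2q)=\pi(\varsigma),\quad\varsigma\in\R^2.
\]
This matrix is Lipschitz and uniformly elliptic. By Proposition~\ref{prop:surgery}, $\Gamma$ is a viscosity solution of $\mathsf a(D\Gamma):D^2\Gamma=0$ in $\R^2$.

On any disk, this equation has a classical solution $\psi$, continuous up to the boundary and equal to $\Gamma$ there \cite[Theorem~12.5]{GT}. Both functions $e=\pm(\Gamma-\psi)$ satisfy $\cM^+(D^2e)+C|D^2\psi||De|\ge0$ in the viscosity sense. The gradient coefficient is locally bounded, so the strong maximum principle gives $\Gamma=\psi$. Hence $\Gamma\in C^2(\R^2)$. The gradient H\"older estimate for uniformly elliptic equations in the plane \cite[Theorem~12.4]{GT} now gives
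\[
[D\Gamma]_{C^\vartheta(B_R)}\le CR^{-1-\vartheta}\sup_{B_{2R}}|\Gamma|
\]
for some $\vartheta>0$. Since $\Gamma$ is Lipschitz, the right-hand side tends to zero as $R\to\infty$. Thus every slice is affine.

It follows that $H$ is affine on every line parallel to $\xi\otimes\xi$, to $\xi\otimes e_d+e_d\otimes\xi$, or to $E$. These directions contain a basis of $\mathbb S^d$, so $H$ is a polynomial. A Lipschitz polynomial with $H(0)=0$ is linear, and then $\{H=0\}$ is a hyperplane. This contradiction shows that $H$ leaks.

Suppose that $w$ witnesses an upward leak. Choose smooth periodic data above $w(\cdot,0)$ with mean below $w_\infty$. By comparison in the half-space \cite[Lemma~2.4]{FK}, the corresponding layer solution has a limit at least $w_\infty$, which exceeds its boundary mean. Downward leaks are treated through $H^*$.

If the original $H$ is convex, then $H^*(X)\le A:X$ for some positive definite $A$. For a bounded periodic subsolution of $H^*$, the mean in $x$ is then a bounded convex function of $y$, hence nonincreasing. So $H$ does not leak downward. If $H$ is odd, then $H^*=H$.
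\end{proof}

\section{Wrong Solutions with Vanishing Residuals}\label{sec:fail}

A leak may be very small. In this section, we repeat it on many scales until the boundary condition is lost. We begin by putting the leaking subsolution in a convenient form.

\subsection{Amplification by a Random Gap Series}

\begin{proposition}\label{prop:profile}
If $H$ leaks upward, then there are $\eta>0$, $Y\ge1$, and a periodic, Lipschitz, semiconvex function $V$ on $\{y\ge0\}$ such that
\[
H(D^2V)\ge\lambda\eta e^{-y}\ \text{a.e.},\qquad V=\eta e^{-y}\ \text{for }y\ge Y,\qquad\langle V\rangle=-\eta .
\]
\end{proposition}

\begin{proof}
Take a leaking subsolution $w$ with $w_\infty=0$. It is uniformly continuous. Its sup-convolution with a small parameter, followed by a small translation in $y$, is again a leaking subsolution with limit zero \cite[Section~5.1]{CC}. We may thus assume that $w$ is Lipschitz and semiconvex.

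Write $\langle w\rangle=-5\eta$, and choose $Y_1\ge1$ with $|w|\le\eta$ for $y\ge Y_1$. The subsolution $w_1=w+3\eta-\eta y/Y_1$ is positive near $y=Y_1$ and negative for $y\ge Y:=5Y_1$. Set $V=w_1+\eta e^{-y}$ for $y\le Y_1$, and $V=(w_1)_++\eta e^{-y}$ for $y\ge Y_1$.
\end{proof}

For $z_0\in\partial\Omega$, leaking of $H_{z_0}$ refers to a fixed orthonormal frame whose last vector is the inward normal.

\begin{proposition}\label{prop:gap}
Suppose that $H_{z_0}$ leaks upward, where $z_0\in\partial\Omega$. There are $\rho_0,c>0$ and $b_0\ge2$ with the following property. Put $D=\Omega\cap B_{\rho_0}(z_0)$. For each $b\ge b_0$ and all large $k$, there is a random continuous function $U_k:\overline D\to[0,1]$ such that:
\begin{itemize}
\item[(a)] $U_k$ is locally semiconvex, and $H_z(D^2U_k)-C_0|DU_k|\ge0$ a.e.\ in $D$;
\item[(b)] $U_k\ge1-e^{-ck}$ wherever $\delta\ge Yb^{-k}$;
\item[(c)] for each $z\in\partial\Omega$, with probability at least $1-e^{-ck}$, $U_k$ vanishes on $\partial\Omega\cap\overline D\cap B_{3b^{-2k}}(z)$.
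\end{itemize}
If $H_{z_0}$ leaks downward, the same holds with $H_z^*$ in place of $H_z$.
\end{proposition}

\begin{proof}
Only homogeneity and \eqref{eq:struct} will be used, so it suffices to treat the first case. Let $H=H_{z_0}$, and take $V$ from Proposition~\ref{prop:profile}, with $D^2V\ge-C_VI$. For independent phases $\theta_j$, uniform on $[0,1]^n$, define
\[
S(x,y)=\sum_{j=k+1}^{2k}V(b^jx+\theta_j,b^jy),\qquad\Pi(y)=\sum_{j=k+1}^{2k}b^{2j}e^{-b^jy}.
\]
We claim that almost everywhere
\begin{equation}\label{eq:gap}
|D^2S|+|DS|^2+b^k|DS|\le C\,H(D^2S),
\end{equation}
with $C$ independent of $k$, of the phases, and of $b\ge b_0$.

Fix $y>0$, and let $i$ be the largest summation index with $b^iy<Y$. The terms with $j>i$ have Hessian $\eta b^{2j}e^{-b^jy}E$. The Hessians of the terms with $j<i$ sum to at least $-2C_Vb^{2i-2}I$. Hence
\[
H(D^2S)\ge\lambda\eta\sum_{j\ge i}b^{2j}e^{-b^jy}-2d\Lambda C_Vb^{2i-2}.
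\]
Since $e^{-b^iy}\ge e^{-Y}$, the choice $b_0^2\ge4d\Lambda C_Ve^Y/(\lambda\eta)$ gives $H(D^2S)\ge c\Pi$. Also $D^2S\ge-2C_Vb^{2i}I\ge-C\Pi I$. If no such $i$ exists, then $D^2S=\eta\Pi E$ and both bounds are immediate. Ellipticity, applied to the nonnegative matrix $D^2S+C\Pi I$, now gives $|D^2S|\le CH(D^2S)$.

Next, $|DS|\le C\sum_jb^je^{-b^jy}\le Cb^{-k}\Pi$. In this sum, the terms with $b^jy<Y$ total at most $2b^i\le C\Pi^{1/2}$. By the Cauchy--Schwarz inequality, the others total at most $\Pi^{1/2}(\sum_{l\ge0}e^{-Yb^l})^{1/2}$. Thus $|DS|^2\le C\Pi$, and \eqref{eq:gap} follows.

Set
\[
\widetilde U=1-\exp\bigl(-\epsilon(S+\eta k/2)\bigr),\qquad m=\epsilon(1-\widetilde U)>0 .
\]
Then $D\widetilde U=mDS$ and $D^2\widetilde U=m(D^2S-\epsilon DS\otimes DS)$. Near $z_0$, use the chart $\Theta(z)=(x,\delta(z))$, where $x$ is the tangential part of $z-z_0$. Since $D\Theta(z_0)=I$, the function $U=\widetilde U\circ\Theta$ satisfies, almost everywhere in $D$,
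\begin{align*}
H_z(D^2U)-C_0|DU|&\ge H(D^2\widetilde U)-C\rho_0|D^2\widetilde U|-C|D\widetilde U|\\
&\ge m\,H(D^2S)\,(1-C\rho_0-C\epsilon-Cb^{-k}).
\end{align*}
This is nonnegative for small fixed $\rho_0,\epsilon$ and large $k$. Hence $U_k:=\max(U,0)$ satisfies (a). Property (b) holds because $S\ge0$ for $y\ge Yb^{-k}$.

For fixed $x$, the value $S(x,0)$ is a sum of $k$ independent bounded variables with mean $-\eta$. By Hoeffding's inequality, $S(x,0)\le-3\eta k/4$ with probability at least $1-e^{-ck}$. Apply this at one point of the set in (c), if that set is nonempty. The Lipschitz constant of $S$ is at most $Cb^{2k}$. So for large $k$ we have $S\le-3\eta k/4+C\le-\eta k/2$, and hence $U_k=0$, on the whole set.
\end{proof}

\subsection{Loss of the Boundary Condition}

\begin{theorem}\label{thm:fail}
There are relatively open sets $\Sigma_+,\Sigma_-\subset\partial\Omega$ with the following properties.
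\begin{itemize}
\item[(i)] Every boundary point $z$ at which $\cL$ is not semilinear lies in $\Sigma_+\cup\Sigma_-$. It lies in $\Sigma_+$ if $H_z$ is convex, and in both sets if $H_z$ is odd.
\item[(ii)] Let $h\in C^\infty(\partial\Omega)$ satisfy $\overline{\{h>g\}}\subset\Sigma_+$ and $\overline{\{h<g\}}\subset\Sigma_-$. For every Borel probability measure $\nu$ on $\partial\Omega$ and all large $K$, there is $g_K\in C^\infty(\partial\Omega)$, lying pointwise between $g$ and $h$, such that
\[
\nu\bigl(\operatorname{supp}(g_K-g)\bigr)\le CK^{-\gamma},\qquad\|g_K\|_{C^l(\partial\Omega)}\le C_lK^l\quad(l\ge0).
\]
The constants $\gamma>0$, $C$, and $C_l$ do not depend on $\nu$ or $K$. The exact solutions $v_K:=u_{g_K}$ are uniformly bounded and converge to $u_h$, locally uniformly and in $L^2(\Omega)$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\Sigma_+$ be the union of the patches $\partial\Omega\cap B_{\rho_0}(z_0)$ from Proposition~\ref{prop:gap}, over all $z_0$ at which $H_{z_0}$ leaks upward. Define $\Sigma_-$ likewise from the downward leaks. Theorem~\ref{thm:rigid} gives (i).

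Cover $\overline{\{h>g\}}$ and $\overline{\{h<g\}}$ by finitely many patches of the respective kinds. Fix one $b$ that is admissible for all of them, and define $k$ by $b^{2k}\le K<b^{2k+2}$. Let $G_k\subset\partial\Omega$ be the union of the corresponding sets $\{U_k>0\}\cap\partial\Omega$. By (c) and Fubini's theorem, the phases can be chosen so that
\[
\nu\{z:\operatorname{dist}(z,G_k)<3b^{-2k}\}\le Ce^{-ck}\le CK^{-\gamma}.
\]
Mollify the indicator of the $b^{-2k}$-neighborhood of $G_k$ in $\R^d$ at scale $b^{-2k}$. This gives a function $0\le\chi_k\le1$ that equals $1$ on $G_k$, is supported within distance $2b^{-2k}$ of $G_k$, and has $\|\chi_k\|_{C^l}\le C_lK^l$. Then $g_K:=g+\chi_k(h-g)$ has the stated bounds.

By comparison, $u_{\min(g,h)}\le v_K\le u_{\max(g,h)}$. Let $v$ be any locally uniform subsequential limit; it solves $\cL[v]=0$. We show that
\begin{equation}\label{eq:liminf}
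\liminf_{z\to z_1}v(z)\ge h(z_1)\qquad(z_1\in\partial\Omega).
\end{equation}
If $h(z_1)\le g(z_1)$, this follows from $v\ge u_{\min(g,h)}$. Otherwise, put $t=h(z_1)-g(z_1)>0$ and take one of the chosen upward patches containing $z_1$, with its $D$ and $U_k$. For $\varepsilon>0$, set
\[
\underline v=g(z_1)-\varepsilon+tU_k-C_\varepsilon\varphi_{z_1}.
\]
If $C_\varepsilon$ is large, independently of $k$, then the following hold.
\begin{itemize}
\item In $D$, property (a), \eqref{eq:barrier}, and $\underline v\le h(z_1)$ give $\cL[\underline v]\ge C_\varepsilon-C_0(1+|h(z_1)|)\ge0$ almost everywhere. By (V3), $\underline v$ is a subsolution.
\item On $\partial D\cap\partial\Omega$ we have $U_k\le\chi_k$, and so
\[
g_K-\underline v\ge(1-\chi_k)(g-g(z_1))+\chi_k(h-h(z_1))+\varepsilon+C_\varepsilon\varphi_{z_1}\ge0 .
\]
\item On $\partial D\cap\Omega$, the barrier $\varphi_{z_1}$ is bounded away from zero, so $\underline v\le v_K$.
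\end{itemize}
Thus $v_K\ge\underline v$ in $D$. By (b), $v\ge h(z_1)-\varepsilon-C_\varepsilon\varphi_{z_1}$ in $D$. Letting $z\to z_1$ and then $\varepsilon\to0$ proves \eqref{eq:liminf}.

The bound $\limsup_{z\to z_1}v\le h(z_1)$ is symmetric. When $t<0$, it uses a downward patch and the supersolution $g(z_1)+\varepsilon-|t|U_k+C_\varepsilon\varphi_{z_1}$. Hence $v=u_h$ by uniqueness, and the whole family converges.
\end{proof}

\begin{remark}
Draw $N$ boundary validation points from $\nu$. With probability at least $1-CNK^{-\gamma}$, the boundary residual of $v_K$ vanishes in a neighborhood of each of them. The interior residual is identically zero. On this event, no statistic of the sampled residuals distinguishes $v_K$ from $u$, even one that uses their maximum or their tangential derivatives.
\end{remark}

\begin{remark}
Take $\cL[v]=H(D^2v)$, where $\{H=0\}$ is not a hyperplane, and $g=0$. The solutions $v_K$ are uniformly bounded and have a nonzero limit for suitable $h$, while $\|v_K\|_{L^q(\nu)}\to0$ for every $q<\infty$. Thus a boundary ABP estimate of the kind discussed in \cite{FK} fails for every such $H$. It fails for every boundary measure and with any modulus of continuity.
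\end{remark}

\section{Residual Stability and the Dichotomy}\label{sec:stab}

It remains to prove error control when $\cL$ is semilinear on the boundary. We pass through the \emph{barrier residual}
\[
r_\kappa:=(|v-g|-\kappa\delta)_+\qquad\text{on }\Omega,\quad\kappa\ge0 .
\]
First, we show that $r_I$ and $r_\kappa$ control the error for every operator. Second, we show that $r_B$ controls $r_\kappa$ in the semilinear case.

\subsection{Error Control by the Barrier Residual}

\begin{proposition}\label{prop:bulk}
For all $B,\kappa\ge0$, there is $C$ such that every $v\in\cV_B$ satisfies
\[
\|v-u\|_{L^2(\Omega)}^{d+2}\le C\bigl(\|r_I\|_{L^2(\Omega)}^2+\|r_\kappa\|_{L^2(\Omega)}^2\bigr).
\]
\end{proposition}

\begin{proof}
Let $e$ be $(v-u)_+$ or $(u-v)_+$. By \eqref{eq:kappa0},
\begin{equation}\label{eq:ebound}
e\le r_\kappa+(\kappa+\kappa_0)\delta .
\end{equation}
Let $0<\rho\le1$. If $\delta(z)=\rho$, the local maximum principle in $B_{\rho/2}(z)$ gives $e(z)\le C\rho+C\rho^{-d/2}\|r_\kappa\|_{L^2}$. Apply the ABP estimate on $\{\delta>\rho\}$, and use \eqref{eq:ebound} on $\{\delta\le\rho\}$. Since $\|r_I\|_{L^d}\le B^{1-2/d}\|r_I\|_{L^2}^{2/d}$, we obtain
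\[
\|e\|_{L^2}\le C\bigl(\rho+\rho^{-d/2}\mathcal E+\mathcal E^{2/d}\bigr),\qquad\mathcal E^2:=\|r_I\|_{L^2}^2+\|r_\kappa\|_{L^2}^2 .
\]
If $0<\mathcal E\le1$, take $\rho=\mathcal E^{2/(d+2)}$. If $\mathcal E=0$, let $\rho\to0$. If $\mathcal E>1$, use the boundedness of $\cV_B$.
\end{proof}

\subsection{Equations That Are Semilinear on the Boundary}

The next estimate is related to the perturbation theory of linear elliptic measure \cite{Rios}. We prove it by a direct barrier argument.

\begin{proposition}\label{prop:bdry}
Suppose that $\cL$ is semilinear at every point of $\partial\Omega$. For each $B$, there are $\kappa$ and $C$ such that $\|r_\kappa\|_{L^2(\Omega)}\le C\|r_B\|_{L^2(\partial\Omega)}$ for all $v\in\cV_B$.
\end{proposition}

\begin{proof}
Let $\widehat H_z(X)$ be the unique $t$ with $H_z(X-tI)=0$. By \eqref{eq:struct}, $H_z(X)$ lies between $d\lambda\widehat H_z(X)$ and $d\Lambda\widehat H_z(X)$, and $|\widehat H_z(X)-\widehat H_{z'}(X)|\le C|z-z'||X|$. For $z\in\partial\Omega$, semilinearity gives $\widehat H_z(X)=A(z):X$, where $A$ is Lipschitz and uniformly positive definite.

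Extend $A$ to $\overline\Omega$ by Whitney's construction. The extension is Lipschitz, uniformly positive definite, and smooth in $\Omega$, with $|D^2A|\le C/\delta$. Then $|\widehat H_z(X)-A(z):X|\le C\delta(z)|X|$. Consequently, there is $C_3$ such that the inequality
\begin{equation}\label{eq:Zineq}
A:D^2Z+C_3\bigl(\delta|D^2Z|+|DZ|\bigr)\le0
\end{equation}
implies both
\begin{equation}\label{eq:Zcons}
H_z(D^2Z)+C_0|DZ|\le0\qquad\text{and}\qquad H_z(-D^2Z)-C_0|DZ|\ge0 .
\end{equation}

For $\varepsilon>0$, solve $\operatorname{div}(ADP)=0$ in $\Omega$ with $P=r_B^2+\varepsilon$ on $\partial\Omega$. Put
\[
\psi=\sqrt P,\qquad Z=(1+\delta^{1/2})\psi .
\]
The Harnack inequality and interior Schauder estimates give $\delta|D\psi|+\delta^2|D^2\psi|\le C\psi$. Hence $\delta|D^2Z|+|DZ|\le C\psi/\delta$ in a collar where $\delta$ is smooth. Moreover,
\[
A:D^2\psi=-(\operatorname{div}A)\cdot D\psi-\frac{AD\psi\cdot D\psi}{\psi}.
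\]
In a thin collar, the product rule and Young's inequality therefore give
\[
A:D^2Z\le-c\frac{|D\psi|^2}{\psi}+C\delta^{-1/2}|D\psi|-c\,\delta^{-3/2}\psi\le\bigl(C\delta^{-1}-c\,\delta^{-3/2}\bigr)\psi .
\]
So \eqref{eq:Zineq} holds in $\{0<\delta<\delta_0\}$, with $\delta_0$ independent of $v$ and $\varepsilon$.

Take $C_4$ large, depending on $B$. By \eqref{eq:Zcons} and \eqref{eq:barrier}, in this collar,
\[
\cL[g+Z+C_4\varphi_{z_1}]\le-B,\qquad\cL[g-Z-C_4\varphi_{z_1}]\ge B .
\]
These two functions enclose $v$ on $\partial\Omega$, because $Z\ge|r_B|$ there. They enclose $v$ on $\{\delta=\delta_0\}$, because $\cV_B$ is bounded. Comparison gives $|v-g|\le Z+C_4\varphi_{z_1}$ in the collar. Choosing $z_1$ nearest to $z$, and using boundedness outside the collar, we obtain $r_\kappa\le C\sqrt P$ in $\Omega$ for a suitable $\kappa$.

Finally, let $\phi$ solve $-\operatorname{div}(AD\phi)=1$ with zero boundary values. It belongs to $W^{2,q}(\Omega)$ for all $q<\infty$, so its gradient is bounded. Green's formula gives $\int_\Omega P\le C\int_{\partial\Omega}P$, first for smooth boundary data and then by uniform approximation. Let $\varepsilon\to0$.
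\end{proof}

Combining the two propositions with Theorem~\ref{thm:fail} gives the main result.

\begin{theorem}\label{thm:main}
The following statements are equivalent.
\begin{itemize}
\item[(i)] The loss $\cJ$ is consistent.
\item[(ii)] For every $B$, there is $C$ such that $\|v-u\|_{L^2(\Omega)}\le C\cJ(v)^{1/(d+2)}$ for all $v\in\cV_B$.
\item[(iii)] The operator $\cL$ is semilinear at every point of $\partial\Omega$.
\end{itemize}
\end{theorem}

\begin{proof}
Propositions~\ref{prop:bulk} and~\ref{prop:bdry} show that (iii) implies (ii), which implies (i). Suppose that (iii) fails. Then one of the sets $\Sigma_\pm$ is nonempty, so Theorem~\ref{thm:fail} applies to some $h\ne g$. Take $\nu$ to be normalized surface measure and $B=\|h-g\|_\infty$. Then $v_K\in\cV_B$ and $\cJ(v_K)\le CK^{-\gamma}$, but $v_K\to u_h\ne u$. Thus (i) fails.
\end{proof}

Condition (iii) does not involve $g$, the lower-order terms, or the principal part inside $\Omega$. It is also not a smallness condition: an arbitrarily weak nonlinearity of the set $\{H_z=0\}$ at one boundary point destroys consistency.

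\begin{remark}\label{rem:onesided}
For every Bellman operator, $\|(u-v)_+\|_{L^2}\le C\cJ(v)^{1/(d+2)}$ on $\cV_B$. Indeed, fix a control $\beta_0$, and in the proof of Proposition~\ref{prop:bdry} let $A$ extend $A^{\beta_0}|_{\partial\Omega}$. Since $H_z(X)\ge A^{\beta_0}(z):X$, the second inequality in \eqref{eq:Zcons} still holds. This bounds $(g-v-\kappa\delta)_+$, which is all that the proof of Proposition~\ref{prop:bulk} needs for $e=(u-v)_+$.
\end{remark}

\section{Applications to Mesh-Free Solvers}\label{sec:app}

This section transfers the counterexamples to standard trial spaces, illustrates the dichotomy, and corrects the validation objective.

\subsection{Gaussian and Sine Expansions}

\begin{corollary}\label{cor:features}
Let $\cL$ be a Bellman operator, and let $h$ be as in Theorem~\ref{thm:fail}. There are $B,\gamma'>0$ and, for all large $M$, linear combinations $\widehat u_M\in\cV_B$ of at most $M$ Gaussians with a common lengthscale, such that
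\[
\cJ(\widehat u_M)\le CM^{-\gamma'},\qquad\widehat u_M\to u_h\ \text{in }L^2(\Omega).
\]
The same holds for sine features. In particular, for Bellman operators, Theorem~\ref{thm:main} remains true when the candidates are restricted to either class.
\end{corollary}

\begin{proof}
Take $\nu$ to be normalized surface measure. The global Schauder estimate for Bellman equations \cite{Saf} gives, for some $\vartheta\in(0,1)$,
\[
\|v_K\|_{C^{2,\vartheta}(\overline\Omega)}\le C(1+\|g_K\|_{C^{2,\vartheta}})\le CK^3 .
\]
Extend $v_K$ to $\R^d$ with a comparable norm and support in a fixed ball. Convolution with a normalized Gaussian of lengthscale $\ell=K^{-4/\vartheta}$ changes it by $O(1/K)$ in $C^2$. Replacing the convolution by a Riemann sum of spacing $K^{-4}\ell^{d+3}$ costs a further $O(1/K)$ in $C^2$. For sine features, Jackson's theorem on a large torus gives the same accuracy with degree $O(K^{4/\vartheta})$. In both cases, the number of terms is at most $K^C$ and the loss is $O(K^{-2}+K^{-\gamma})$. Take $K=M^{1/C}$.
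\end{proof}

For $h\ne g$, the product of the stability and norm-compatibility constants in \cite[Assumption~4.1]{SZZZ}, with the error measured in $L^2(\Omega)$, is therefore at least $cM^{\gamma'/2}$ on any candidate class that contains $\widehat u_M$.

\subsection{Three Examples}

\textbf{Example A (Controlled drift).} If the matrices $A^{\alpha\beta}(z)$ are all proportional at each boundary point, then $\cL$ is semilinear there and the loss is consistent. This covers control problems and games in which the players choose only the drift, discount rate, and running cost.

\medskip\noindent
\textbf{Example B (Controlled diffusion).} For $d=2$ and any $\epsilon>0$, let
\[
\cL[v]=\Delta v+\epsilon\max(v_{11},v_{22}).
\]
Then $\Sigma_+=\partial\Omega$. By Theorem~\ref{thm:fail} and Remark~\ref{rem:onesided}, for smooth $h$, the solution $u_h$ is a limit of candidates with bounded residuals and vanishing loss exactly when $h\ge g$. For $g=0$, the true solution is zero, yet Gaussian expansions with vanishing loss converge to the constant $1$.

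\medskip\noindent
\textbf{Example C (A two-player game).} For $d=3$, let $\cL[v]=\Delta v+\lambda_2(D^2v)$, where $\lambda_2$ is the middle eigenvalue. The min--max formula puts this in the form \eqref{eq:op}. The principal part is odd. Its zero set contains $\operatorname{diag}(1,0,-1)$ and $\operatorname{diag}(0,1,-1)$ but not their sum. Hence $\Sigma_+=\Sigma_-=\partial\Omega$. Whatever $g$ is, \emph{every} solution with smooth boundary values is a limit of exact solutions with vanishing loss.

\subsection{A Corrected Validation Objective}

Proposition~\ref{prop:bulk} holds without semilinearity, and $r_\kappa$ can be evaluated at the interior validation points. This yields an upper-level objective for the bilevel method of \cite{SZZZ}.

Let $\mathcal W\subset B_R(0)\subset\R^{n_\omega}$ be a set of solver parameters, and let $v_\omega\in\cV_B\cap C^2(\overline\Omega)$ be the fitted solution for $\omega\in\mathcal W$. Assume that $\omega\mapsto v_\omega$ is $L_\star$-Lipschitz into $C^2(\overline\Omega)$. Draw $z_1,\dots,z_N$ uniformly from $\Omega$, independently of each other and of this family. With the residuals of $v_\omega$, define
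\[
\Phi_\kappa(\omega):=\frac1N\sum_{i=1}^N\bigl(r_I(z_i)^2+r_\kappa(z_i)^2\bigr).
\]

\begin{theorem}\label{thm:repair}
Let $\kappa\ge\kappa_0$, $t\ge1$, and $\epsilon_N:=\bigl(t+n_\omega\log(1+2RL_\star N)\bigr)/N$. With probability at least $1-2e^{-t}$, every $\omega\in\mathcal W$ satisfies
\[
\|v_\omega-u\|_{L^2}^{d+2}\le C\bigl(\Phi_\kappa(\omega)+\epsilon_N\bigr),
\]
and every $\widetilde\omega$ with $\Phi_\kappa(\widetilde\omega)\le\inf_{\mathcal W}\Phi_\kappa+\varepsilon_{\rm out}$ satisfies
\[
\|v_{\widetilde\omega}-u\|_{L^2}^{d+2}\le C\Bigl(\inf_{\omega\in\mathcal W}\bigl\{\|\cL[v_\omega]\|_{L^2}^2+\|v_\omega-u\|_{L^2}^2\bigr\}+\epsilon_N+\varepsilon_{\rm out}\Bigr).
\]
The constant $C$ depends only on $\Omega$, $\cL$, $g$, $B$, and $\kappa$.
\end{theorem}

\begin{proof}
The summands are nonnegative and bounded by $C$, and they are $CL_\star$-Lipschitz in $\omega$. The set $\mathcal W$ has an internal $(L_\star N)^{-1}$-net with at most $(1+2RL_\star N)^{n_\omega}$ elements. Bernstein's inequality and a union bound over the net give, with the stated probability and for all $\omega$,
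\[
\mathbb E\Phi_\kappa(\omega)\le2\Phi_\kappa(\omega)+C\epsilon_N,\qquad\Phi_\kappa(\omega)\le2\mathbb E\Phi_\kappa(\omega)+C\epsilon_N .
\]
The first inequality and Proposition~\ref{prop:bulk} prove the first claim. By \eqref{eq:kappa0}, $r_\kappa\le|v_\omega-u|$. The second inequality then proves the second claim.
\end{proof}

The objective requires only $g$, the distance function, and the constant $\kappa_0$, which \eqref{eq:kappa0} provides without knowledge of $u$. The trial functions need not satisfy the boundary condition exactly.

\section{Conclusions and Perspectives}\label{sec:concl}

For uniformly elliptic Hamilton--Jacobi--Bellman--Isaacs equations, mean-square residuals certify a candidate exactly when the equation is semilinear on the boundary. Otherwise the population loss itself is deficient, so neither more validation points nor another fixed boundary distribution removes the problem. A barrier residual sampled in the interior does remove it. The following questions remain open.
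\begin{itemize}
\item Our counterexamples concern what a small loss certifies. We do not claim that a particular training algorithm converges to them. They are excluded if the traces of the candidates are known to be equicontinuous, since the boundary residuals then tend to zero uniformly.
\item For nonconvex Isaacs operators, the counterexamples are exact viscosity solutions with smooth boundary values. Their approximation by smooth trial functions is proved here only for Bellman operators.
\item We have not determined the best exponent $\gamma$, or whether $1/(d+2)$ is optimal in Theorem~\ref{thm:main}. Principal parts that depend on the gradient are outside the present classification.
\end{itemize}

\end{document}
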